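\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{{\bf Deadlock Time and Deadlock Position for Any Number of Correlated Contracting Stacks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$ contracting stacks which share $r$ resources of size $m$. They are driven by a random walk or a L\'evy process with possibly dependent coordinates. Under exponential moment, non-degeneracy and aperiodicity assumptions, we prove that the deadlock rate is equivalent to $\Gamma m^{k-1}e^{-\theta m}$ as $m\to\infty$, and we find the limit law of the stack sizes at deadlock. This answers Knuth's question for these models. The exponent $\theta$ is the smallest Cram\'er exponent of a coalition of stacks, and $k$ is the length of a longest chain of coalitions which attain it. For one resource, the limit law is a mixture of uniform laws on simplices, one for each longest chain. The proof allows transfers between stacks which do not increase the use of resources. It thus gives the exact tail of the total content of a stable, non-degenerate reflected Brownian motion with substochastic routing, in every dimension.
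\end{abstract}

\section{Introduction}

A distributed system stops when its processors ask for more of a resource than is available. One wants to know when this happens and who holds the resource at that moment. Knuth \cite{Knu} raised the second question for two stacks. Champagnat, Schott and Villemonais \cite{CSV} approach both questions through the quasi-stationary distribution (QSD) and its absorption rate $\lambda_0$. Their estimates are accurate when deadlock is much slower than relaxation, but the QSD and $\lambda_0$ are left to numerical computation.

We determine the asymptotics of $\lambda_0$ and of the deadlock position for contracting systems, in which deadlock is rare, as the amount $m$ of resources grows. The numbers of stacks and of resources are arbitrary but fixed. The requests have all exponential moments, are non-degenerate and aperiodic, and may be dependent across stacks.

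Consider the simplest case of a single shared memory. Each set $B$ of stacks, or \emph{coalition}, has a Cram\'er exponent, that of the total demand of its members. Let $\theta$ be the smallest exponent, assumed finite, and call \emph{critical} the coalitions which attain it. Let $k$ be the length of a longest chain $B_1\subsetneq\dots\subsetneq B_k$ of critical coalitions. We prove that
$$\lambda_0(m)\sim\Gamma m^{k-1}e^{-\theta m},\qquad 0<\Gamma<\infty.$$
In the limit, the rescaled deadlock position is obtained by choosing a longest chain at random, and then a uniform point in an explicit simplex attached to it. Flajolet's uniform law for two stacks \cite{Fla} is the case where all coalitions are critical. To our knowledge, in dimension three or more, such results were available only for product-form models, or under conditions to be checked model by model.

Our approach has two parts. We first bound the load by a maximum over monotone paths in a polytope, which gives estimates of the right order at every level. We then argue by induction along chains. Each step of the induction combines the removal of some boundaries under a tilted law, as in McDonald \cite{McD}, with a renewal identity in the spirit of Goldie \cite{Gol}.

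Section~\ref{sec:ex} describes the models and earlier work. Section~\ref{sec:gen} collects facts on reflected processes. Section~\ref{sec:main} states and proves the theorems, Section~\ref{sec:comp} applies them to examples, and Section~\ref{sec:ccl} lists what remains open.

\section{Examples}\label{sec:ex}

\subsection{Colliding stacks}

Several stacks share $m$ memory cells. Their sizes evolve as $X_n=(X_{n-1}+\xi_n)^+$, coordinate by coordinate, until their sum reaches $m$. In Knuth's problem \cite[Exercise 2.2.2-13]{Knu} there are two stacks, and each operation is an insertion or a deletion in one of them, chosen at random. Yao \cite{Yao} treated the case where insertions dominate, and Flajolet \cite{Fla} treated all cases. When deletions dominate, the system is called contracting, and the deadlock position is asymptotically uniform. Maier \cite{Mai} studied two stacks with state-dependent rates.

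For stable systems in any dimension, with state-dependent rates and a Markovian environment, Comets, Delarue and Schott \cite{CDS2} proved an exponential limit law for the deadlock time. They obtained its logarithmic asymptotics in terms of a quasi-potential, which they identified for a model with two stacks.

The stationary law of Knuth's contracting model has product form. This is generally lost when one operation affects several stacks, or when the stacks are driven by correlated Brownian motions as in \cite[Section 5]{CSV}.

\subsection{Banker algorithm}

Each customer now declares a maximal need, and its coordinate is also reflected at this upper level. Louchard and Schott \cite{LS} analyzed two customers, and \cite{CDS1,CDS2} deal with any number of them. We return to this model in Section~\ref{sec:banker}.

\subsection{Description of the general model}\label{sec:model}

Inequalities between vectors, strict or not, hold for every coordinate. We write $b\prec a$ if $b\le a$ and $b\ne a$. The $\ell^1$ norm is $|x|$, and $x_N$ is the restriction of $x$ to a set $N$ of indices. Positive constants $c,c',C$ may change from line to line.

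The demand $(S_t)_{t\ge0}$ is either a random walk $S_t=\xi_1+\dots+\xi_{\lfloor t\rfloor}$ or a L\'evy process in $\RR^d$. A fraction $Q_{il}$ of what stack $i$ releases may be handed to stack $l$. The matrix $Q$ is substochastic, has zero diagonal and satisfies $Q^n\to0$. With $R=I-Q^T$, the state is the solution of
\begin{equation}\label{eq:sk}
X_t=x+S_t+RY_t\ge0,\qquad Y_0=0,\quad Y\text{ nondecreasing},\quad \int X^i_t\,dY^i_t=0\ \ \forall i.
\end{equation}
This is the reflection of Harrison and Reiman \cite{HR}. Colliding stacks correspond to $Q=0$.

Resources are described by vectors $v_1,\dots,v_r\in\RR_+^d\setminus\{0\}$. We set
$$g(x)=\max_j\ip{v_j}{x},\qquad E_m=\{x\ge0:g(x)<m\},\qquad \tau_m=\inf\{t:X_t\notin E_m\}.$$
The following assumptions hold throughout.
\begin{itemize}
\item[(H1)] $\Lambda(u)=\log\EE e^{\ip{u}{S_1}}$ is finite on $\RR^d$, and $S_1$ has an invertible covariance matrix.
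\item[(H2)] The system is contracting: $\mu=\EE S_1$ satisfies $R^{-1}\mu<0$.
\item[(H3)] Transfers do not increase the use of resources: $Qv_j\le v_j$ for all $j$.
\end{itemize}
Assumption (H3) is void if $Q=0$. It always holds for the total content $v=\one$.

For a Brownian demand, the stationary law is explicit under a skew-symmetry condition \cite{HW}, and it satisfies a large deviation principle in general \cite{Maj}. Exact tails in dimension two are due to Dai and Miyazawa \cite{DM}; see the survey \cite{Fra}. In high dimension, tails have recently been approached numerically \cite{DZ,Wan}. For Jackson networks, which have product form, the overflow exponent of a shared buffer was found by Glasserman and Kou \cite{GK}.

\section{Reflected processes and quasi-stationary distributions}\label{sec:gen}

We use three classical properties of \eqref{eq:sk}, valid for any c\`adl\`ag input $x+S$. For the first two see \cite[Section 14.2]{Whi}, and for the third see \cite{KW}. The superscripts $x$, $x'$ and $0$ indicate the starting point.
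\begin{itemize}
\item[(S1)] On any interval $[0,T]$, $Y$ is the least nonnegative nondecreasing c\`adl\`ag function such that $x+S+RY\ge0$.
\item[(S2)] The map $x+S\mapsto(X,Y)$ is Lipschitz for the uniform norm on $[0,T]$, uniformly in $T$.
\item[(S3)] If $x\le x'$, then $X^x\le X^{x'}$ and $Y^x-Y^{x'}$ is nondecreasing.
\end{itemize}
Let $\omega=\sup_{s,t\in[0,1]}|S_t-S_s|$. This variable has all exponential moments, and (S2) gives
\begin{equation}\label{eq:osc}
\sup_{t\le1}|X_t-X_0|+|Y_1|\le C\omega .
\end{equation}

Consider an input which makes a single jump from $0$ to $q\in\RR^d$. We see that there is a least $\eta(q)\ge0$ such that $\Pi(q):=q+R\eta(q)\ge0$, and that $\ip{\eta(q)}{\Pi(q)}=0$. Both maps are Lipschitz and positively homogeneous. If $Q=0$, then $\Pi(q)=q^+$.

Let $y\ge0$ and $0\le s<s'$. Minimality gives $\eta(y+sq)\le\frac{s}{s'}\eta(y+s'q)$. Hence, by (S1),
\begin{equation}\label{eq:linear}
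\text{the reflection of }s\mapsto y+sq\text{ is }s\mapsto\Pi(y+sq),\text{ with regulator }\eta(y+sq)\le s\eta(q).
\end{equation}

Let $K=\{u:R^Tu\ge0\}$. This cone lies in $\RR_+^d$ because $R^{-1}\ge0$, and it contains the $v_j$. For $u\in K$ put
$$\cP(u)=\{u'\in K:u'\le u\}.$$
For $B\subset\{1,\dots,d\}$, let $u^B$ be the vector which equals $u$ on $B$ and satisfies $(R^Tu^B)_i=0$ for $i\notin B$. If $Q=0$, it is $u$ with the coordinates outside $B$ set to zero.

Given an integer $n$, we number the unit intervals backwards: $\Delta_i$ and $\omega_i$ are the increment and the oscillation of $S$ on $[n-i,n-i+1]$. These pairs are independent copies of $(S_1,\omega)$. The next result is linear programming duality, applied on each interval.

\begin{prop}\label{prop:dual}
Let $u\in K$.

(a) The set $\cP(u)$ is the convex hull of the vectors $u^B$, and
\begin{equation}\label{eq:LP}
\ip{u}{\Pi(q)}=\max_{u'\in\cP(u)}\ip{u'}{q}.
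\end{equation}
The maximum is attained at $u^B$ whenever $\{i:\Pi(q)_i>0\}\subset B\subset\{i:\eta(q)_i=0\}$.

(b) Every sequence $u=u_0\ge u_1\ge\dots\ge u_n$ in $K$ satisfies
\begin{equation}\label{eq:lower}
\ip{u}{X_n}\ge\sum_{i=1}^n\ip{u_i}{\Delta_i}.
\end{equation}
For each path of $S$, some such sequence satisfies
\begin{equation}\label{eq:upper}
\ip{u}{X_n}\le\ip{u_n}{X_0}+\sum_{i=1}^n\big(\ip{u_i}{\Delta_i}+|u_{i-1}-u_i|\,\omega_i\big).
\end{equation}
\end{prop}

\begin{proof}
(a) The vector $\delta=u-u^B$ vanishes on $B$ and equals $(I-Q_{B^cB^c})^{-1}(R^Tu)_{B^c}\ge0$ on $B^c$. On $B$ we have $R^Tu^B=R^Tu+Q\delta\ge0$. So $u^B\in\cP(u)$. For $u'\in\cP(u)$,
$$\ip{u}{\Pi(q)}-\ip{u'}{q}=\ip{u-u'}{\Pi(q)}+\ip{R^Tu'}{\eta(q)}\ge0,$$
with equality for the stated vectors $u^B$. Thus every linear form attains its maximum over $\cP(u)$ at some $u^B$, which identifies the convex hull.

(b) If $u'\in\cP(u)$, then $\ip{u}{X_1}\ge\ip{u'}{X_1}\ge\ip{u'}{X_0+S_1}$. Conversely, let $q=X_0+S_1-\omega\one$. Since $X_0+S_t\ge q$ on $[0,1]$, (S1) gives $Y_1\le\eta(q)$. If $u'$ is optimal in \eqref{eq:LP}, then
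$$\ip{u}{X_1}\le\ip{u}{\Pi(q)}+\omega|u|=\ip{u'}{X_0+S_1}+\omega|u-u'|.$$
Iterate both inequalities backwards from time $n$.
\end{proof}

Sums such as \eqref{eq:upper} are handled by summation by parts. Let $\zeta_i$ be real numbers and $\delta_0,\dots,\delta_s\in[0,\eps]$. With the convention $\omega_{s+1}=0$,
\begin{equation}\label{eq:abel}
\sum_{i=1}^s\big(\delta_i\zeta_i+|\delta_{i-1}-\delta_i|\omega_i\big)\le
\begin{cases}
\eps\max\limits_{0\le p\le s}\big(\sum_{i\le p}\zeta_i+\omega_{p+1}\big)&\text{if $\delta$ is nonincreasing,}\\[4pt]
\eps\max\limits_{0\le p\le s}\big(\sum_{p<i\le s}\zeta_i+\omega_{p+1}\big)&\text{if $\delta$ is nondecreasing.}
\end{cases}
\end{equation}
Suppose that the pairs $(\zeta_i,\omega_i)$ are i.i.d.\ with exponential moments and that $\EE\zeta_1<0$. Then both maxima have an exponential moment which is bounded in $s$. Indeed, for small $c$, the expectation of $e^{c\max}$ is at most a convergent geometric sum over $p$.

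We also need a quantitative form of stability. The contraction argument in (b) is that of Blanchet and Chen \cite{BC}.

\begin{prop}\label{prop:stab}
(a) For $u\in K$ there are $c>0$ and variables $G_n\ge0$, independent of $x$, such that $\sup_n\EE e^{cG_n}<\infty$ and
$$\ip{u}{X^x_n}\le\max_{u'\in\cP(u)}\big(\ip{u'}{x}-cn|u'|\big)+G_n.$$

(b) Let $|x|\le\sqrt t$. With probability at least $1-Ce^{-c\sqrt t}$, every coordinate of $X^x$ vanishes at some time before $t$, and $\sup_{s\ge t}|X^x_s-X^0_s|\le Ce^{-c\sqrt t}$.

(c) The chain $(X_n)$ has a unique invariant law $\pi$, which has an exponential moment. Extend $S$ to negative times and start the process from $x$ at time $-n$. Its value at time $0$ converges a.s., uniformly for bounded $x$, to a variable with law $\pi$.
\end{prop}

\begin{proof}
(a) By (H2), $\ip{u'}{\mu}=\ip{R^Tu'}{R^{-1}\mu}\le-2c|u'|$ on $K$. So in \eqref{eq:upper} we have $\ip{u_i}{\Delta_i}\le\ip{u_i}{\Delta_i-\mu-c\one}-c|u_n|$. Apply \eqref{eq:abel} to each coordinate. Note that the choice $u=(I-Q)^{-1}\one$ gives $|X^x_n|\le C|x|+G_n$.

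(b) By (S3), $D_s=R^{-1}(X_s^x-X_s^0)$ is nonnegative and nonincreasing. When coordinate $i$ of $X^x_s$ vanishes, $(D_s)_i=(Q^TD_s)_i$. Hence $D_{s'}\le Q^TD_s$ if every coordinate of $X^x$ vanishes somewhere in $[s,s']$. This is the case if the right-hand side of
$$Y^x_{s'}-Y^x_s\ge-R^{-1}X^x_s-R^{-1}(S_{s'}-S_s)$$
is positive. Cut $[0,t]$ into intervals of length $\lceil M\sqrt t\rceil$, with $M$ a large constant. By (a) and Chernoff's bound, positivity fails on each of them with probability at most $Ce^{-c\sqrt t}$. Their number is of order $\sqrt t$, and $Q^n$ decays geometrically.

(c) For $x=0$ the values increase with $n$ by (S3), and they have a bounded exponential moment by (a). The law of their limit is invariant by (S2). The rest follows from (b), the Borel--Cantelli lemma and (S3).
\end{proof}

By (S3), the sequence $\PP_0(n<\tau_m)$ is submultiplicative. So the \emph{deadlock rate}
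$$\lambda_0(m)=-\lim_{n\to\infty}\frac1n\log\PP_0(n<\tau_m)$$
exists. A QSD is a law $\alpha$ on $E_m$ which is invariant for the process conditioned on survival. We call it \emph{principal} if $\PP_\alpha(n<\tau_m)=e^{-\lambda_0(m)n}$. The QSDs studied in \cite{CSV} are of this kind.

\section{Main results}\label{sec:main}

\subsection{Distributions of deadlock time and deadlock position}

For each resource $j$ and coalition $B$ with $v_j^B\ne0$, let $\theta_{j,B}$ be the positive root of $s\mapsto\Lambda(sv_j^B)$, or $+\infty$ if there is none. Define
$$\theta=\min_{j,B}\theta_{j,B},\qquad \cC=\{v_j^B:\theta_{j,B}=\theta\}.$$
The elements of $\cC$ are the \emph{critical vectors}. A \emph{chain} of length $h$ is a sequence $a_1\prec\dots\prec a_h$ in $\cC$, and $k$ is the greatest length of a chain. From now on we also assume:
\begin{itemize}
\item[(H4)] $\theta<\infty$, and one of the following two cases holds.

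\emph{Non-lattice case:} for each $a\in\cC$, the law of $\ip{a}{S_1}$ is not carried by a discrete subgroup of $\RR$.

\emph{Lattice case:} $Q=0$, the process $S$ and the $v_j$ have integer coordinates, and for each $a\in\cC$ the support of $\ip{a}{S_1}$ generates $\mathbb Z$.
\end{itemize}
In the lattice case, states and levels are integers and $dw$ denotes counting measure on $\mathbb Z$. Otherwise $dw$ is Lebesgue measure. For a non-degenerate Brownian motion, (H1) and (H4) are automatic.

Put $\mu_a=\nabla\Lambda(\theta a)$ and $\beta_a=\ip{a}{\mu_a}$. Convexity gives $\beta_a>0$ for $a\in\cC$. Given a chain $\mathbf a=(a_1,\dots,a_h)$, let $(U_1,\dots,U_h)$ be uniform on $\{U\ge0:\sum U_j=1\}$. We denote by $\nu_{\mathbf a}$ the law of $y_h$, where
\begin{equation}\label{eq:fluid}
y_0=0,\qquad y_j=\Pi\big(y_{j-1}+U_j\,\mu_{a_j}/\beta_{a_j}\big).
\end{equation}

\begin{thm}\label{thm:main}
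Assume (H1)--(H4) and that $E_1$ is bounded. There are a constant $\Gamma\in(0,\infty)$ and a probability measure $\nu$ with the following properties, as $m\to\infty$.
\begin{itemize}
\item[(i)] $\lambda_0(m)\sim\Gamma m^{k-1}e^{-\theta m}$.
\item[(ii)] Start the process from points $x_m$ with $m-g(x_m)\to\infty$, or from a principal QSD. Then $\lambda_0(m)\EE\tau_m\to1$, and
$$\big(\lambda_0(m)\tau_m,\;X_{\tau_m}/m\big)\quad\text{converges in law to}\quad \mathrm{Exp}(1)\otimes\nu .$$
\item[(iii)] The law $\nu$ is a mixture, with positive weights, of the laws $\nu_{\mathbf a}$ over all chains of length $k$.
\end{itemize}
\end{thm}

The constant and the weights are given in \eqref{eq:Gamma} below. For colliding stacks with one resource $v$, the laws $\nu_{\mathbf a}$ are simple. If $a=v^B$ is critical, Lemma~\ref{lem:geo} shows that $\mu_a$ is positive on $B$ and negative outside $B$. Thus $y_k=\sum_jU_j\mu_{a_j}^+/\beta_{a_j}$, and
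\begin{equation}\label{eq:simplex}
\nu_{\mathbf a}\text{ is uniform on the simplex with vertices }\mu_{a_1}^+/\beta_{a_1},\dots,\mu_{a_k}^+/\beta_{a_k}.
\end{equation}

We also obtain the stationary tail, for which $E_1$ need not be bounded.

\begin{thm}\label{thm:tail}
Under (H1)--(H4), there is $\Gamma'\in(0,\infty)$ such that
$$\pi(g\ge m)\sim\Gamma' m^{k-1}e^{-\theta m}.$$
In particular, for a non-degenerate Brownian demand satisfying (H2), this gives the exact stationary tail of $\ip{v}{X}$ for every $v\ne0$ with $R^Tv\ge0$, including the total content.
\end{thm}

\subsection{Critical vectors}

Let $\cP=\bigcup_j\cP(v_j)$. By Proposition~\ref{prop:dual}(a) and the strict convexity of $\Lambda$, we have $\Lambda(\theta u)\le0$ on $\cP$, with equality exactly on $\cC\cup\{0\}$.

For $a\in\cC\cup\{0\}$, let $\PP^a$ be the law with density $e^{\theta\ip{a}{S_n}}$ up to each integer time $n$. Under $\PP^a$, the process $S$ is of the same kind, satisfies (H1) and has drift $\mu_a$. For $a\in\cC$ define
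$$A_a=\{i:(R^Ta)_i>0\},\qquad N_a=\{i:(v_j)_i>a_i\text{ for some $j$ with }v_j\ge a\}.$$
We also set $A_0=\emptyset$ and $N_0=\{1,\dots,d\}$. The next lemma shows that, under $\PP^a$, the stacks of $A_a$ grow linearly and those of $N_a$ form a stable system. The absence of any borderline case here is the reason why only integer powers of $m$ occur.

\begin{lem}\label{lem:geo}
Let $a\in\cC\cup\{0\}$, $A=A_a$ and $N=N_a$.
\begin{itemize}
\item[(a)] There is $c_0>0$ such that $\ip{u-a}{\mu_a}\le-c_0|u-a|$ for all $u\in\cP$.
\item[(b)] $\Pi(\mu_a)>0$ on $A$ and $\eta(\mu_a)>0$ on $N$. In particular $A\cap N=\emptyset$.
\item[(c)] $Q_{il}=0$ if $i\notin A\cup N$ and $l\in N$. Moreover $R_{NN}^{-1}(\mu_a)_N<0$.
\item[(d)] If $\mathbf a$ is a chain ending at $a$, then $\nu_{\mathbf a}$-almost every $y$ satisfies
\begin{equation}\label{eq:regular}
y>0\text{ on }A,\qquad\ip{a}{y}=1,\qquad\ip{u}{y}<1\ \text{ for all $u\in\cP$ with }u\not\ge a .
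\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) For $u\in\cP\setminus\{a\}$, strict convexity gives $0\ge\Lambda(\theta u)>\theta\ip{u-a}{\mu_a}$. So the inequality holds for the finitely many vectors $v_j^B$, with some $c_0$. It passes to convex combinations by the triangle inequality.

For $a=0$, (b) and (c) reduce to (H2). Let $a\in\cC$, and consider any $v_j\ge a$.

(b) By (a), $a$ is the only maximizer of $\ip{\cdot}{\mu_a}$ on $\cP(v_j)$. By Proposition~\ref{prop:dual}(a), $a=v_j^B$ both for $B=\{\Pi(\mu_a)>0\}$ and for $B=\{\eta(\mu_a)=0\}$. The first equality shows that $A\subset\{\Pi(\mu_a)>0\}$. The second shows that $a=v_j$ on $\{\eta(\mu_a)=0\}$.

(c) If $i\notin A\cup N$, then $0\le(R^Tv_j)_i=(R^T(v_j-a))_i=-\sum_lQ_{il}(v_j-a)_l$. This proves the first claim. By (b), $\Pi(\mu_a)$ vanishes on $N$ and $\eta(\mu_a)$ vanishes on $A$. The rows $N$ of the identity $\Pi(\mu_a)=\mu_a+R\eta(\mu_a)$ therefore read $0=(\mu_a)_N+R_{NN}\eta(\mu_a)_N$.

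(d) Use the notation of \eqref{eq:fluid}. By (S3), $y_h\ge U_h\Pi(\mu_a)/\beta_a$, which is positive on $A$. For $u\in\cP$, \eqref{eq:LP} gives
$$\ip{u}{y_j}=\max_{u'\in\cP(u)}\big(\ip{u'}{y_{j-1}}+U_j\ip{u'}{\mu_{a_j}}/\beta_{a_j}\big).$$
By (a) and induction, this is at most $U_1+\dots+U_j$, with equality if and only if $u\ge a_j$.
\end{proof}

The \emph{reduced process} $Z^a$ is the reflection of $z+S_N$ with matrix $R_{NN}$, where $N=N_a$. We write $\bar Y^a$ for its regulator, and complete vectors of $\RR^N$ by zeros. By Lemma~\ref{lem:geo}(c), Proposition~\ref{prop:stab} applies to $Z^a$ under $\PP^a$. Let $\pi_a$ be its invariant law, so that $\pi_0=\pi$. The same lemma shows that, as long as $Y$ vanishes on $A_a$,
\begin{equation}\label{eq:reduced}
(X_t)_N=Z^a_t,\qquad (Y_t)_N=\bar Y^a_t,\qquad \ip{a}{X_t}=\ip{a}{X_0+S_t}.
\end{equation}

Let $b\prec a$ in $\cC\cup\{0\}$. By definition, $N_a\subset N_b$ and $a-b$ vanishes outside $N_b$. By Lemma~\ref{lem:geo}(c), $R^Ta$ vanishes outside $A_b\cup N_b$. Define
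$$\kappa(b,a)=\int\kappa_{b,a}\,d\pi_b,\qquad \kappa_{b,a}(z)=e^{\theta\ip{a-b}{z}}\,\EE^a_z\big[e^{\theta\ip{R^Ta}{\bar Y^b_1}}-1\big].$$
This constant is positive. Indeed, with $N=N_b$, the nonnegative vector $(R^Ta)_N=R_{NN}^T(a-b)_N$ is not zero. Moreover $\EE^b_{\pi_b}\bar Y^b_1=-R_{NN}^{-1}(\mu_b)_N>0$, and $\PP^a$ and $\PP^b$ are equivalent up to time $1$.

Finally, set
$$g_a(z)=\max_{j:\,v_j\ge a}\ip{v_j-a}{z},\qquad M_n=\sup_{t\ge n}\big(\ip{a}{S_t}+g_a(Z^a_t)\big),$$
and define, under the original law of $S$,
$$\gamma_a=\iint e^{-\theta w}\,\PP_z(M_1<-w\le M_0)\,dw\,\pi_a(dz).$$
We shall prove Theorem~\ref{thm:main} with
\begin{equation}\label{eq:Gamma}
\Gamma\nu=\frac1{(k-1)!}\sum_{a_1\prec\dots\prec a_k}\gamma_{a_k}\prod_{j=1}^k\frac{\kappa(a_{j-1},a_j)}{\beta_{a_j}}\;\nu_{\mathbf a},\qquad a_0=0 .
\end{equation}
The finiteness of the constants in this formula will be part of the proof.

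One more estimate is used repeatedly. For $a\in\cC$, let $\mathcal N_x$ be the number of visits of the walk $\ip{a}{S_n}$ to $[x,x+1]$. Under $\PP^a$ this walk has positive drift and exponential moments, and $e^{-\theta\ip{a}{S_n}}$ is a martingale. The strong Markov property at the first visit gives
\begin{equation}\label{eq:visits}
\EE^a\mathcal N_x^2\le C\min(1,e^{\theta x}),\qquad x\in\RR .
\end{equation}

\subsection{Upper bounds at every level}

For $u\in\cP$, let $h(u)$ be the greatest length of a chain contained in $\cP(u)$, or $0$ if there is none. Put
$$\cT(u)=\{b\in\cC:b\le u,\ h(b)=h(u)\}.$$
Distinct critical vectors with the same value of $h$ are incomparable. We write $p_h(t)=(1+t)^{h-1}e^{-\theta t}$ for $h\ge1$, and $p_0(t)=e^{-(\theta+c)t}$ with $c>0$ small enough.

\begin{prop}\label{prop:upper}
Let $u\in\cP$ and $h=h(u)$. For all $t\ge0$,
\begin{equation}\label{eq:U1}
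\pi\big(\ip{u}{x}>t\big)\le Cp_h(t).
\end{equation}
If $h\ge1$, then for all $t,L\ge0$,
\begin{equation}\label{eq:U2}
\pi\Big(\ip{u}{x}>t,\ \min_{b\in\cT(u)}\ip{u-b}{x}>L\Big)\le Ce^{-cL}p_h(t)+Cp_{h-1}(t).
\end{equation}
\end{prop}

\begin{proof}
The two sets are open. So it is enough to prove the bounds for $X_n$ started from $0$, uniformly in $n$.

\emph{Step 1: cells.} Around each $a\in\cC\cup\{0\}$ with $a\le u$, place the cube $a+[-\eps,\eps)^d$. Take $\eps$ so small that the cubes are disjoint, and that a point of the cube of $a$ can dominate a point of the cube of $b$ only if $a\ge b$. Cut the rest of $\cP(u)$ into finitely many half-open boxes of diameter at most $\eps'\le1$, using a grid which contains the faces of the cubes. The cubes and boxes are called cells.

Let $(u_i)$ satisfy \eqref{eq:upper}. Being monotone, it visits each cell during an interval of indices. The centers of the cubes it visits decrease, and it never leaves the cube of $0$. We bound the contribution of one such interval to \eqref{eq:upper}, after relabeling its indices as $1,\dots,s$.

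\emph{Step 2: a box.} Fix a point $u_*$ of $\cP(u)$ in the box, and put
$$T_s=|u|\omega_1+\sum_{i=1}^s\big(\ip{u_*}{\Delta_i}+3\eps'\omega_i\big).$$
The contribution is at most $T_s-\eps'\sum_i\omega_i$. On the part of $\cP(u)$ outside the cubes, $\Lambda(\theta\,\cdot)$ is bounded above by a negative constant depending on $\eps$. If $\eps'$ is small enough, then $\sum_s\EE e^{\vartheta T_s}<\infty$ for $\vartheta$ near $\theta$. The measure
\begin{equation}\label{eq:sigma}
\sigma(dx)=\sum_{s\ge1}e^{\theta x}\,\PP(T_s\in dx)
\end{equation}
thus satisfies $\sigma([x,x+1])\le Ce^{-c|x|}$.

\emph{Step 3: the cube of $a$.} Put $V_s=\ip{a}{\Delta_1+\dots+\Delta_s}$ and $\zeta_i^\pm=\pm(\Delta_i-\mu_a)-c_0\one$. By Lemma~\ref{lem:geo}(a),
$$\ip{u_i}{\Delta_i}\le\ip{a}{\Delta_i}+\ip{(u_i-a)^+}{\zeta_i^+}+\ip{(a-u_i)^+}{\zeta_i^-}.$$
The coordinates of $(u_i-a)^+$ are nonincreasing in $i$, those of $(a-u_i)^+$ are nondecreasing, and all lie in $[0,\eps]$. The jump into the cube costs at most $|u|\omega_1$. By \eqref{eq:abel}, the contribution is at most $V_s+H_s/2$, where $H_s=H_s^++H_s^-$ and
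\begin{align*}
H_s^+&=2|u|\omega_1+2\eps\sum_{l=1}^d\max_{0\le p\le s}\Big(\sum_{i\le p}\zeta^+_{i,l}+\omega_{p+1}\Big),\\
H_s^-&=2\eps\sum_{l=1}^d\max_{0\le p\le s}\Big(\sum_{p<i\le s}\zeta^-_{i,l}+\omega_{p+1}\Big).
\end{align*}
Here again $\omega_{s+1}=0$. Set $T_s=V_s+H_s$.

Under $\PP^a$ the variables $\zeta^\pm_{i,l}$ have mean $-c_0$. The maxima therefore have an exponential moment whose order does not depend on $\eps$. For small $\eps$ we obtain
$$\PP^a\Big(\sup_sH_s^+\ge j/2\Big)\le Ce^{-4\theta j},\qquad j\ge0 .$$
The same bound holds for the variables obtained from $H_s^-$ by reversing the order of the $s$ pairs $(\Delta_i,\omega_i)$. For each $s$, this reversal preserves their law and leaves $V_s$ unchanged.

If $a=0$, it follows that $T_s$ is stochastically dominated by a fixed nonnegative variable with tail $O(e^{-4\theta j})$. In this case we let $\sigma$ be the law of that variable, multiplied by $e^{\theta x}$.

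If $a\ne0$, the Cauchy--Schwarz inequality and \eqref{eq:visits} give
$$\sum_s\PP^a\big(V_s\in[x,x+1],\ H_s\ge j\big)\le C\min(1,e^{\theta x/2})\,e^{-2\theta j}.$$
Define $\sigma$ by \eqref{eq:sigma}. Splitting according to the integer part $j$ of $H_s$, we get
$$\sigma([x,x+1])=\sum_s\EE^a\big[e^{\theta H_s};\,T_s\in[x,x+1]\big]\le C\min(1,e^{\theta x/2}).$$

\emph{Step 4: union bound.} Fix one of the finitely many possible lists of visited cells. Let $h'\le h$ be the number of its cubes with nonzero center. Given the lengths of the intervals, the corresponding variables $T$ are independent. We sum over all lengths, except that of the cube of $0$, which is determined by the others. The probability that $\sum T>t$ for some choice of lengths is then at most
\begin{equation}\label{eq:union}
\int_{x>t}e^{-\theta x}\,(\sigma_1*\dots*\sigma_p)(dx)\le Cp_{h'}(t),
\end{equation}
where $\sigma_1,\dots,\sigma_p$ are the measures of the cells in the list. Indeed, for $x\ge0$ the convolution gives $[x,x+1]$ a mass $O((1+x)^{h'-1})$ if $h'\ge1$, and $O(e^{-cx})$ if $h'=0$.

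Let $D$ be the sum of the terms $H/2$ over the cubes and of the $\omega_i$ over all indices spent in boxes. We have shown that
\begin{equation}\label{eq:slack}
\ip{u}{X_n}+\eps'D\le\sum T .
\end{equation}
Together with \eqref{eq:union}, this proves \eqref{eq:U1}.

In \eqref{eq:U2}, the lists with $h'<h$ contribute $O(p_{h-1}(t))$. If $h'=h$, the center $b$ of the first cube belongs to $\cT(u)$. Replace each $u_i$ by the center of the first cube visited at or after index $i$, or by $0$ if there is none. This sequence is nonincreasing and lies below $b$, so \eqref{eq:lower} gives $\ip{b}{X_n}\ge\sum V-|u|D$. Each term of \eqref{eq:upper} is at most $|u|\omega_i$, so $\ip{u}{X_n}\le\sum V+(1+|u|)D$. Hence
$$\ip{u-b}{X_n}\le(1+2|u|)D.$$
On the event in \eqref{eq:U2}, inequality \eqref{eq:slack} now gives $\sum T>t+cL$. We conclude by \eqref{eq:union}.
\end{proof}

\subsection{A local limit theorem for the stationary law}

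For $a\in\cC$ and $h=h(a)$, define the measure
$$W_a=\frac1{(h-1)!}\sum_{a_1\prec\dots\prec a_h=a}\ \prod_{j=1}^h\frac{\kappa(a_{j-1},a_j)}{\beta_{a_j}}\;\nu_{\mathbf a}.$$

\begin{prop}\label{prop:local}
The measure $W_a$ is finite. Let $f(w,y,z)$ be bounded and continuous on $\RR\times\RR^d\times\RR_+^{N_a}$, and zero for large $|w|$. Then, as $t\to\infty$,
\begin{equation}\label{eq:local}
t^{1-h}\int e^{\theta\ip{a}{x}}f\big(\ip{a}{x}-t,\;x/t,\;x_{N_a}\big)\,\pi(dx)\longrightarrow\int f\;dw\,W_a(dy)\,\pi_a(dz).
\end{equation}
\end{prop}

We shall use the extended continuous mapping theorem in the following form. Suppose that finite measures $\mathsf m_t$ converge weakly to $\mathsf m$, and that the functions $\psi_t$ are uniformly bounded. Suppose also that, for $\mathsf m$-almost every $\xi$, we have $\psi_t(\xi_t)\to\psi(\xi)$ whenever points $\xi_t$ of the support of $\mathsf m_t$ tend to $\xi$. Then $\mathsf m_t(\psi_t)\to\mathsf m(\psi)$.

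\begin{proof}
We argue by induction on $h$. It is enough to treat Lipschitz functions $f$. Write $A=A_a$ and $N=N_a$.

Let $\hat X$ solve \eqref{eq:sk} without reflection on the coordinates of $A$. These may become negative, and their regulators are zero. The process $\hat X$ is a Lipschitz function of its input, and it satisfies \eqref{eq:osc}, and \eqref{eq:reduced} at all times. It coincides with $X$ as long as $Y$ vanishes on $A$. Define
$$J_t(x)=\sum_{n\ge0}\EE^a_xf\big(\ip{a}{\hat X_n}-t,\;\hat X_n/t,\;Z^a_n\big).$$
By \eqref{eq:visits}, the series converges absolutely and
\begin{equation}\label{eq:Jbound}
|J_t(x)|\le C\min\big(1,e^{\theta(t-\ip{a}{x})}\big).
\end{equation}

\emph{Step 1: a renewal limit.} Suppose that $x_t/t\to y\ge0$, that $\ip{a}{y}<1$, and that $(x_t)_N$ is bounded. We claim that
\begin{equation}\label{eq:renewal}
J_t(x_t)\to J(y):=\frac1{\beta_a}\iint f(w,y',z)\,dw\,\pi_a(dz),\qquad y'=\Pi\Big(y+\frac{1-\ip{a}{y}}{\beta_a}\,\mu_a\Big).
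\end{equation}
Only the indices $n$ with $\ip{a}{S_n}=t-\ip{a}{x_t}+O(1)$ contribute, and their number is bounded in $L^2(\PP^a)$. By the strong law of large numbers, they satisfy $n/t\to(1-\ip{a}{y})/\beta_a$.

By \eqref{eq:linear} and Lemma~\ref{lem:geo}(b), the regulator of $s\mapsto y+s\mu_a$ vanishes on $A$. So the strong law and (S2) give $\hat X_{st}/t\to\Pi(y+s\mu_a)$ a.s., locally uniformly in $s$. We may therefore replace $\hat X_n/t$ by $y'$ in $J_t(x_t)$.

Next, shift time by $-n$ in the $n$th term. Then $\ip{a}{S_n}$ becomes $\ip{a}{S_0-S_{-n}}$, which is a random walk with the same law. The variable $Z^a_n$ becomes the value $\tilde Z_n(z)$ at time $0$ of the reduced process started from $z=(x_t)_N$ at time $-n$. By Proposition~\ref{prop:stab}(c), $\tilde Z_n(z)$ converges a.s.\ to a variable $\tilde Z$ with law $\pi_a$, uniformly for bounded $z$.

For fixed $p$, replacing $\tilde Z_n(z)$ by $\tilde Z_p(0)$ costs at most $C\|\min(1,|\tilde Z-\tilde Z_p(0)|)\|_{L^2}+o(1)$. Condition on $S$ over $[-p,0]$ and apply the key renewal theorem on the line \cite[XI.9]{Fel}, as (H4) permits. Letting $p\to\infty$ proves \eqref{eq:renewal}.

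\emph{Step 2: a stationary identity.} Let $F$ be the integrand on the left of \eqref{eq:local}. By the definition of $\PP^a$,
$$\hat F(x):=\sum_{n\ge0}\EE_xF(\hat X_n)=e^{\theta\ip{a}{x}}J_t(x).$$
This function is bounded by \eqref{eq:Jbound}, and $F(x)=\hat F(x)-\EE_x\hat F(\hat X_1)$. Since $\pi$ is invariant for $X$,
\begin{equation}\label{eq:identity}
\pi(F)=\EE_\pi\big[\hat F(X_1)-\hat F(\hat X_1)\big]=\pi(\Psi_t),
\end{equation}
where
$$\Psi_t(x)=e^{\theta\ip{a}{x}}\,\EE^a_x\big[e^{\theta\ip{R^Ta}{Y_1}}J_t(X_1)-J_t(\hat X_1)\big].$$
The bracket vanishes unless $Y^i_1>0$ for some $i\in A$. By \eqref{eq:osc}, this forces $x_i\le C\omega$.

For $i\in A$, let $a^{(i)}$ be $a$ with its $i$th coordinate lowered by $\eps$. For small $\eps\le1$, we have $a^{(i)}\in\cP$, because $(R^Ta)_i>0$. Also $h(a^{(i)})\le h-1$. Write $e_t(u,x)=\exp(\theta\min(\ip{u}{x},t))$. Since $\omega$ has all exponential moments, \eqref{eq:osc} and \eqref{eq:Jbound} give
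\begin{equation}\label{eq:dom}
|\Psi_t(x)|\le Ce_t(a,x)\sum_{i\in A}e^{-\theta x_i}\le C\sum_{i\in A}e_t(a^{(i)},x).
\end{equation}

\emph{Step 3: the case $h=1$.} By \eqref{eq:U1}, the functions $e^{\theta\ip{a^{(i)}}{x}}$ are $\pi$-integrable. By \eqref{eq:renewal}, $\Psi_t(x)\to\kappa_{0,a}(x)J(0)$ for fixed $x$. Dominated convergence gives $\kappa(0,a)<\infty$ and $\pi(F)\to\kappa(0,a)J(0)$. This is \eqref{eq:local}.

\emph{Step 4: localization when $h\ge2$.} Let $\mathcal B=\{b\in\cC:b\prec a,\ h(b)=h-1\}$, and put $O_b^L=\{x:|x_{N_b}|\le L\}$. For every Borel set $O$,
\begin{equation}\label{eq:fubini}
\int_Oe_t(u,x)\,\pi(dx)\le1+\theta\int_0^te^{\theta s}\,\pi\big(x\in O,\ \ip{u}{x}>s\big)\,ds .
\end{equation}
With \eqref{eq:U1} and \eqref{eq:dom}, this gives $\pi(|\Psi_t|)=O(t^{h-1})$. We claim that, for $i\in A$,
\begin{equation}\label{eq:tight}
\lim_{L\to\infty}\limsup_{s\to\infty}\ \frac{1}{p_{h-1}(s)}\,\pi\Big(\ip{a^{(i)}}{x}>s,\ x\notin\bigcup_{b\in\mathcal B}O^L_b\Big)=0 .
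\end{equation}
If $h(a^{(i)})<h-1$, this follows from \eqref{eq:U1}. Otherwise $\cT(a^{(i)})\subset\mathcal B$. By Proposition~\ref{prop:upper}, up to a mass $(Ce^{-cL'}+o(1))p_{h-1}(s)$, the event implies that $|\ip{b}{x}-s|\le L'$ for some $b\in\mathcal B$. On this slab, the induction hypothesis shows that $x_{N_b}$ is tight under $\pi/p_{h-1}(s)$. This proves \eqref{eq:tight}.

By \eqref{eq:dom}, \eqref{eq:fubini} and \eqref{eq:tight}, we may restrict $t^{1-h}\pi(\Psi_t)$ to $\bigcup_bO_b^L$. The error vanishes when $t\to\infty$ and then $L\to\infty$.

\emph{Step 5: the limit when $h\ge2$.} Fix $b\in\mathcal B$. For bounded continuous $\phi$,
\begin{equation}\label{eq:integrated}
t^{1-h}\int e_t(b,x)\,\phi(x/t,x_{N_b})\,\pi(dx)\to\int_0^1s^{h-2}\iint\phi(sy,z)\,W_b(dy)\,\pi_b(dz)\,ds .
\end{equation}
To see this, take a continuous $\chi\ge0$ with compact support and $\int\chi\,dw=1$. Apply the induction hypothesis at level $st$ to $\chi(w)\phi(sy,z)$, and integrate over the levels in $[0,t]$ (sum, in the lattice case). Inequality \eqref{eq:U1} provides the domination. It also shows that the regions $\ip{b}{x}\le C$ and $\ip{b}{x}\ge t-C$ contribute $O(1/t)$.

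Let $b'\in\mathcal B\setminus\{b\}$. On $O_b^L\cap O_{b'}^L$, both $\ip{a-b}{x}$ and $\ip{a-b'}{x}$ are bounded, hence so is $\ip{b-b'}{x}$. By \eqref{eq:regular}, the limit measure in \eqref{eq:integrated} does not charge the hyperplane $\ip{b-b'}{\cdot}=0$. So the overlaps are negligible.

On $O_b^L$, the ratio $\Psi_t(x)/e_t(b,x)$ is bounded by \eqref{eq:dom}. Suppose that $x_t/t\to sy$ and $(x_t)_{N_b}\to z$, where $0<s<1$ and $y$ satisfies \eqref{eq:regular} for $b$. Then $\ip{a}{sy}=\ip{b}{sy}=s$. For each path of $S$ and large $t$, $Y_1$ vanishes on $A_b$. So \eqref{eq:reduced} and (S2) give $\ip{R^Ta}{Y_1}\to\ip{R^Ta}{\bar Y^b_1}$. Since $N\subset N_b$, the limit \eqref{eq:renewal} applies to both $X_1$ and $\hat X_1$. Therefore
$$\Psi_t(x_t)/e_t(b,x_t)\to\kappa_{b,a}(z)\,J(sy).$$
Choose $L$ with $\pi_b(|z|=L)=0$. The continuous mapping theorem yields
$$t^{1-h}\int_{O_b^L}\Psi_t\,d\pi\to\int_{|z|\le L}\kappa_{b,a}\,d\pi_b\ \int_0^1s^{h-2}\int J(sy)\,W_b(dy)\,ds .$$
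The left side is bounded uniformly in $L$. For $f=\chi(w)$ we have $J=1/\beta_a$, so $\kappa(b,a)<\infty$. Letting $L\to\infty$ and using \eqref{eq:identity}, we obtain
$$t^{1-h}\pi(F)\to\sum_{b\in\mathcal B}\kappa(b,a)\int_0^1s^{h-2}\int J(sy)\,W_b(dy)\,ds .$$
If $s$ has density $(h-1)s^{h-2}$ and $(U_1,\dots,U_{h-1})$ is an independent uniform point of the simplex, then $(sU_1,\dots,sU_{h-1},1-s)$ is uniform on the next simplex. Since $\Pi$ is homogeneous, the limit is the right side of \eqref{eq:local}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:tail}}

Put $\rho_m=m^{k-1}e^{-\theta m}$ and $\cT=\{a\in\cC:h(a)=k\}$. We say that states $x_m$ have \emph{type} $(a,w,y,z)$ if $y$ satisfies \eqref{eq:regular} and
$$\ip{a}{x_m}-m\to w,\qquad x_m/m\to y,\qquad (x_m)_{N_a}\to z .$$
Start the process from such states. On bounded time intervals and for large $m$, the resources with $v_j\not\ge a$ are far from exhaustion, and \eqref{eq:reduced} applies. Thus, for each path of $S$,
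\begin{equation}\label{eq:pathlimit}
g(X_t)-m\to w+\ip{a}{S_t}+g_a(Z^a_t),\quad\text{locally uniformly in }t .
\end{equation}

\begin{lem}\label{lem:transfer}
Let $\phi_m$ be measurable functions with $|\phi_m|\le C\min(1,e^{-2\theta(m-g)})$. Suppose that, for each $a\in\cT$ and for $dw\,W_a(dy)\pi_a(dz)$-almost every $(w,y,z)$, we have $\phi_m(x_m)\to\phi_a(w,y,z)$ along all sequences of that type. Then
$$\frac{\pi(\phi_m)}{\rho_m}\to\sum_{a\in\cT}\int e^{-\theta w}\phi_a\;dw\,W_a(dy)\,\pi_a(dz),$$
and these integrals converge absolutely.
\end{lem}

\begin{proof}
Apply \eqref{eq:U1} to each $v_j$. We get $\pi(|\phi_m|)=O(\rho_m)$, and the region $|g-m|>L'$ contributes $O(e^{-cL'}\rho_m)$. By \eqref{eq:U2}, the complement of the slabs $\{|\ip{a}{x}-m|\le L\}$, $a\in\cT$, is then negligible on the scale $\rho_m$, when $m\to\infty$ and then $L\to\infty$.

By Proposition~\ref{prop:local} and \eqref{eq:regular}, the intersection of two slabs has mass $o(\rho_m)$. On each slab, apply Proposition~\ref{prop:local} and the continuous mapping theorem, and let $L\to\infty$. The same argument for $|\phi_m|$ gives absolute convergence.
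\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Take for $\phi_m$ the indicator of $\{g\ge m\}$, and use \eqref{eq:pathlimit} at $t=0$. We obtain
\[
\Gamma'=\sum_{a\in\cT}W_a(\RR^d)\iint_{w+g_a(z)\ge0}e^{-\theta w}\,dw\,\pi_a(dz)\in(0,\infty).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_n$ be the event that $g(X_t)\ge m$ for some $t\in[n,n+1)$. Let $f$ be a bounded Lipschitz function on $\RR^d$.

\emph{Step 1: late returns.} Suppose that $g(x)\le2m$, so that $|x|\le Cm$ because $E_1$ is bounded. In Proposition~\ref{prop:stab}(a), the inequality $\ip{u'}{x}>m/2$ forces $|u'|\ge1/(2C)$. Hence $g(X_n)\le\max(m/2,\,g(x)-c'n)+G_n$, and \eqref{eq:osc} gives
\begin{equation}\label{eq:return}
\PP_x(F_n)\le Ce^{-cm}+Ce^{c(g(x)-m)-c'n}.
\end{equation}

\emph{Step 2: the last visit.} Let $n_m\to\infty$ with $n_m=O(m^5)$, and put
$$\phi_m(x)=f(x/m)\,\PP_x\big(F_0\cap F_1^c\cap\dots\cap F_{n_m}^c\big).$$
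The bound required in Lemma~\ref{lem:transfer} follows from \eqref{eq:osc}. Consider a sequence of type $(a,w,y,z)$. We use \eqref{eq:pathlimit} for bounded times and \eqref{eq:return} for the other times, and find
$$\phi_m(x_m)\to f(y)\,\PP_z(M_1<-w\le M_0).$$
In the lattice case this holds for all $w$. Otherwise it holds, for each $z$, outside a countable set of $w$. So $\gamma_a<\infty$ for $a\in\cT$, and
\begin{equation}\label{eq:last}
\pi(\phi_m)/\rho_m\to\sum_{a\in\cT}\gamma_aW_a(f)=\Gamma\nu(f).
\end{equation}

Let us check that $\gamma_a>0$. Passing to the limit in \eqref{eq:return} gives $\PP_z(M_n>-w)\le Ce^{c(w+g_a(z))-c'n}$ for almost every $(w,z)$. Thus $M_n\to-\infty$ a.s.\ under $\PP_{\pi_a}$. Suppose that $\gamma_a=0$, so that $M_0=M_1$ a.s. Under $\PP_{\pi_a}$, the law of $Z^a_n$ is equivalent to $\pi_a$, since it equals $\pi_a$ under $\PP^a_{\pi_a}$. The Markov property then gives $M_n=M_{n+1}$ a.s.\ for all $n$. As $M_0\ge0$, this is a contradiction. Hence $0<\Gamma<\infty$, and (iii) follows from \eqref{eq:Gamma}.

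\emph{Step 3: a stationary window.} Let $\ell=\lceil m\rceil^5$ and $\ell'=\lceil m\rceil^4$. Let $n^*$ be the last $n\in[\ell',\ell)$ for which $F_n$ occurs. Summing \eqref{eq:last} over the values of $n^*$, and bounding each of the last $\lceil\sqrt m\rceil$ terms by $C\rho_m$, we get
\begin{equation}\label{eq:statwindow}
\EE_\pi\big[f(X_{n^*}/m);\ n^*\text{ exists}\big]=\ell\rho_m\big(\Gamma\nu(f)+o(1)\big).
\end{equation}
Fix $\eps>0$. Outside an event of probability $o(\ell\rho_m)$, the stationary process has two further properties on $[0,\ell]$.

First, any two times at which $g(X)\ge m-1$ differ by at most $\sqrt m+1$. Indeed, Lemma~\ref{lem:transfer} and \eqref{eq:return} give $\PP_\pi(F_0\cap\bigcup_{\sqrt m\le n\le\ell}F_n)=o(\rho_m)$, and the same holds at level $m-1$.

Second, $X$ moves by at most $\eps m$ on every interval of length $\sqrt m+2$. By \eqref{eq:osc} and Chernoff's bound, this fails with probability $O(e^{-Mm})$ for every $M$.

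\emph{Step 4: a window from any state.} Start $X$ from $x\in E_m$, and let $\tau'=\inf\{t\ge\ell':g(X_t)\ge m\}$. Drive a stationary copy with the same $S$. By Proposition~\ref{prop:stab}(b) and (c), the two processes stay within $Ce^{-cm^2}$ of each other after time $\ell'$, except with probability $Ce^{-cm^2}=o(\rho_m)$.

In the lattice case they then coincide. Otherwise, the event $\{\tau'<\ell\}$ lies between the corresponding events for the stationary copy at the levels $m\pm1/m$. By \eqref{eq:statwindow}, their probabilities differ by $o(\ell\rho_m)$. The two properties of Step 3 place $X_{\tau'}$ within $2\eps m$ of the position of the stationary copy at time $n^*$. Therefore, uniformly in $x\in E_m$,
\begin{align}
\EE_x\big[f(X_{\tau'}/m);\ \tau'\le\ell\big]&=\ell\rho_m\big(\Gamma\nu(f)+o(1)\big),\label{eq:window}\\
\PP_x\big(F_\ell\cup\dots\cup F_{\ell+\ell'}\big)&=O(\ell'\rho_m)=o(\ell\rho_m).\label{eq:gap}
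\end{align}
The second estimate follows from the same coupling and from $\PP_\pi(F_0)=O(\rho_m)$. It also covers the event $\tau'=\ell$ in the first.

\emph{Step 5: conclusion.} Take any initial law on $E_m$, and put $q_i=\PP(\tau_m>i\ell)$. Use \eqref{eq:window} from time $i\ell$ and \eqref{eq:gap} from time $(i-1)\ell$. Uniformly in $i\ge1$,
\begin{equation}\label{eq:geometric}
\EE\big[f(X_{\tau_m}/m);\ i\ell<\tau_m\le(i+1)\ell\big]=\ell\rho_m\big(\Gamma\nu(f)\,q_i+o(1)\,q_{i-1}\big).
\end{equation}
Suppose that $q_1\to1$, and take $f=1$. For large $m$, induction on $i$ shows that $q_i\ge q_{i-1}/2$ and
$$q_{i+1}=q_i\big(1-(\Gamma+o(1))\ell\rho_m\big),\quad\text{uniformly in }i\ge1 .$$
By \eqref{eq:return}, $q_1\to1$ holds if $m-g(x_m)\to\infty$. The case $x_m=0$ proves (i). For a principal QSD, (i) now gives $q_1=e^{-\lambda_0(m)\ell}\to1$.

In both cases, summing the $q_i$ gives $\lambda_0(m)\EE\tau_m\to1$. Summing \eqref{eq:geometric} gives, for $s>0$,
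$$\EE\big[f(X_{\tau_m}/m);\ \lambda_0(m)\tau_m>s\big]\to e^{-s}\nu(f).$$
This proves (ii).
\end{proof}

\subsection{The model with maximal needs}\label{sec:banker}

Let $Q=0$ and let there be one resource $v>0$. Given $\bar y>0$, let $\bar X$ be the process whose $i$th coordinate is reflected at $0$ and at $\lfloor\bar y_im\rfloor$. We keep the notation $\Gamma,\nu$ for the model without maximal needs.

\begin{thm}\label{thm:banker}
In this setting, assume (H1)--(H4), that $\nu(y\le\bar y)>0$, and that $\nu(y_i=\bar y_i)=0$ for every $i$. Then assertions (i) and (ii) of Theorem~\ref{thm:main} hold for $\bar X$, with the constant $\Gamma\,\nu(y\le\bar y)$ and the limit law $\nu(\,\cdot\mid y\le\bar y)$.
\end{thm}

\begin{proof}
Two-sided reflection acts on each coordinate separately and is monotone in the starting point. Moreover $\bar X\le X$, with equality until $X$ exceeds an upper level; see \cite{KLRS}. So $\bar X$ inherits \eqref{eq:return} and \eqref{eq:gap}. To repeat Step 5 above, it suffices to prove \eqref{eq:window} for $\bar X$, with $\nu$ restricted to $\{y\le\bar y\}$.

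We may take $x=0$. Indeed, once a coordinate of $X^x$ has vanished, that coordinate is the same in $\bar X^x$ and $\bar X^0$, and Proposition~\ref{prop:stab}(b) applies.

Let $X^*_i=\sup_{t\le\ell}X^i_t$. For some integers $0\le p_i\le p_i'<\ell$, it is at most $S^i_{p_i'}-S^i_{p_i}$ plus the oscillations of $S$ on $[p_i,p_i+1]$ and $[p_i',p_i'+1]$. Fix these $2d$ integers, and add the bounds with weights $v_i$. The exponential moment of order $\theta$ of this sum is a product over unit intervals. At most $2d$ factors involve an oscillation, and they are bounded. The others have the form $e^{\Lambda(\theta v^B)}\le1$. Hence, for $\eps>0$,
$$\PP_0\big(\ip{v}{X^*}>(1+\eps)m\big)\le C\ell^{2d}e^{-\theta(1+\eps)m}=o(\rho_m).$$

Work outside this event, and let $\tau'$ refer to $X$. If $\tau'>\ell$, then $\bar X$ does not reach level $m$ during $[\ell',\ell]$. If $\tau'\le\ell$, then $\ip{v}{X^*-X_{\tau'}}\le\eps m$. Put $y=X_{\tau'}/m$, and let $m$ be large.
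\begin{itemize}
\item If $y_i<\bar y_i-2\eps/v_i$ for all $i$, no upper level is reached, and $\bar X=X$ on $[0,\ell]$.
\item If $y_i>\bar y_i+2\eps/v_i$ for some $i$, then $\ip{v}{\bar X_t}\le\ip{v}{X^*}-2\eps m<m$ on $[0,\ell]$.
\end{itemize}
The remaining values of $y$ lie in a closed set whose $\nu$-measure tends to $0$ with $\eps$. The claim follows from \eqref{eq:window} for $X$.
\end{proof}

\section{Explicit computations}\label{sec:comp}

In this section $Q=0$ and the only resource is $v=\one$.

\subsection{Computations for colliding stacks}

Let $S$ be a Brownian motion with drift $\mu<0$ and covariance matrix $\Sigma$. Then
$$\theta=\min_{B\ne\emptyset}\frac{2\sum_{i\in B}|\mu_i|}{\sum_{i,l\in B}\Sigma_{il}},\qquad \mu_a=\mu+\theta\Sigma a .$$
Take the two stacks simulated in \cite{CSV}, with diffusion matrix $\left(\begin{smallmatrix}1&\sigma\\\sigma&1\end{smallmatrix}\right)$. We allow $-1<\sigma<1$ and add the drift $(-1,-1)$. Each stack alone has exponent $2/(1+\sigma^2)$, and the pair has exponent $2/(1+\sigma)^2$. Theorem~\ref{thm:main}, \eqref{eq:simplex} and symmetry give the following table. Its last column is Knuth's quantity, the limit of the mean share of the largest stack.
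\begin{center}
\begin{tabular}{c|c|c|c}
 & order of $\lambda_0(m)$ & $\nu$ & largest share\\\hline
$\sigma<0$ & $e^{-2m/(1+\sigma^2)}$ & $\frac12(\delta_{(1,0)}+\delta_{(0,1)})$ & $1$\\
$\sigma=0$ & $me^{-2m}$ & uniform & $3/4$\\
$\sigma>0$ & $e^{-2m/(1+\sigma)^2}$ & $\delta_{(1/2,1/2)}$ & $1/2$
\end{tabular}
\end{center}
Here an arbitrarily small correlation destroys the uniform law.

Long chains do not require independence. Let $\lhd$ be any strict partial order on $\{1,\dots,d\}$. Choose a positive definite $\Sigma$ whose off-diagonal entries are positive for comparable pairs and zero for the others. Set $\mu_i=-\Sigma_{ii}/2-\sum_{l\lhd i}\Sigma_{il}$. Then
$$\Lambda(\one^B)=-\sum_{i\in B,\ l\notin B,\ l\lhd i}\Sigma_{il}.$$
So $\theta=1$, the critical coalitions are the nonempty down-sets, and $k=d$. The law $\nu$ has one simplex for each linear extension of the order.

For integer-valued random walks, $\theta$ also gives a bound with no unspecified constant:
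$$\PP_0(\tau_m\le n)\le n\binom{m+d-1}{d-1}e^{-\theta m}\quad\text{for all integers }m,n\ge1 .$$
Indeed, $X_n$ has the law of $(\max_{j\le n}S^i_j)_{i\le d}$. Stop coordinate $i$ of $S$ when it reaches or passes $x_i$. The exponential of $\theta$ times the sum of the stopped coordinates is a supermartingale, so $\PP_0(X_n\ge x)\le e^{-\theta|x|}$. Now sum over the integer points $x\ge0$ with $|x|=m$, and over time.

\subsection{Computations for the banker algorithm}

Take the two stacks above with $\sigma=0$, and maximal needs $\bar y_1,\bar y_2\le1$ with $\bar y_1+\bar y_2>1$. Theorem~\ref{thm:banker} gives
$$\lambda_0(m)\sim\Gamma\,(\bar y_1+\bar y_2-1)\,m\,e^{-2m}.$$
The deadlock rate is proportional to the length of the absorbing side. So raising the maximal needs speeds up deadlock although it enlarges the domain. A similar effect was seen numerically in \cite{CSV} for a walk without drift.

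\section{Concluding remarks and further research}\label{sec:ccl}

Under (H1)--(H4), the order of the deadlock rate and the support of the limiting deadlock position follow from finitely many one-dimensional Cram\'er equations. The constant $\Gamma$ and the weights of the chains are given by \eqref{eq:Gamma}, but in general we have no closed form for them. Our limits are taken for fixed $d$ and $r$, without a speed of convergence.

Three extensions are not covered. The first is the banker algorithm when the maximal needs exclude the whole support of $\nu$. The second is the Markovian environment of \cite{CDS2}. The third concerns directions $v$ which violate (H3), where half-integer powers already occur in dimension two \cite{DM}.

\end{document}
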